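# Information Rate Bounds for Component Selection in High-Dimensional Estimation with Dimensionality Reduction and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a better choice of transmitted components can extend the delay tolerance of the compensating state estimate of Chen, Ho, Hu and Yu. One node with noisy full-state measurements sends $r=(1-q)n$ of the $n$ components of its Kalman estimate with delay $d$. The plant satisfies $\|A\|\le a$, and $b=a^{d+1}$. The parameters $q,a,d$ are fixed and $n$ is large. Uniform random selection serves every such plant when $b^2q<1$. For $b^2q>1$, we show that on scaled random rotations the error is exponential in $n$ unless the selected index sets carry asymptotically at least $\frac n2D(q\|b^{-2})$ nats per packet about the measurements, where $D$ is the binary relative entropy. This excludes all data-independent schedules, even those designed for the plant. The rate is exact on these plants just above the threshold and, if $r\ge n/2$, for all $b\le1/q$. Just above the threshold, a $q$-dependent multiple of it suffices for every plant. For $b>1/q$, a rank-one plant defeats every selection rule.

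## I. Introduction

In a large cyber-physical system, a packet often holds only part of a local state estimate, and it arrives late. Chen, Ho, Hu and Yu [1] handle both constraints with a compensating state estimate (CSE). The fusion center (FC) overwrites the received components, predicts the others, and propagates the result across the delay. The components are drawn at random, independently over time and independently of the data. Every stability criterion in [1] rests on the stability of individual CSEs.

When these criteria fail, a designer might retune the probabilities, use a periodic schedule, or let the selection react to the measurements. We show that only the last option extends the worst-case range of delays with dimension-free error, and we quantify how strongly the selection must react.

### A. Related Work

The matrix inequalities of [1], and the earlier criteria recalled in its Remarks 7 and 8, test a given selection law. Scheduling protocols such as try-once-discard [2] and rollout [3] come with stability or performance guarantees. These results do not bound what an arbitrary selection rule can achieve.

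The CSE error is a switched linear system with $\binom nr$ singular modes. The closest general converses bound the stabilizability radius of such systems. Here the singular-value bound of [4] is zero, and the volume bound of [5] requires invertible modes. Dettmann and Zhang [6] allow singular modes, but their bound is the lower spectral radius divided by the number of modes, which is exponential in $n$.

Our converse follows the volume-counting idea of [5] and of the data-rate theorem [7]. The information carried by transmission decisions is studied for event triggering in [8]. Lyapunov spectra are known for products of free operators [9] and of independent truncated orthogonal matrices [10]. In our problem one matrix is reused at every step, and the scheduler picks the truncations after seeing it. We handle this by combining the conditioning technique of [11], [12] with a high-moment bound.

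### B. Contributions

The results concern one CSE, full-state sensing, unit noise covariances, and large $n$.

- For $b^2q>1$, we give plants on which every rule whose information rate is a fixed amount below $R^*=\frac12D(q\|b^{-2})$ has error at least $e^{cn}$ (Theorem 1).
- Just above the threshold, a rate of order $(b^2q-1)^2$ gives dimension-free error for every plant with $\|A\|\le a$. This order is optimal (Theorem 2).
- On the plants of Theorem 1, any rate above $R^*$ gives dimension-free error, provided that $b^2q$ is close to one, or that $q\le1/2$ and $bq\le1$ (Theorem 3).

Section II sets up the model. Section III gives the lower bound and Section IV the selection rules. Examples and conclusions occupy Sections V and VI, and the proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. $\Pi_{\mathcal S}$ projects orthogonally onto $\mathcal S$, and $\mathbf 1$ is the all-ones vector. We write $y^t=(y(1),\dots,y(t))$, use $\mathrm I(\cdot\,;\cdot)$ for mutual information in nats, and set $D(\alpha\|\beta)=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}$. Positive constants $c,C$ never depend on $n$ or on the particular matrix $A$.

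## II. Problem Formulation

### A. Dimensionality Reduction and Communication Delays

Fix $a>1$, an integer $d\ge0$ and a rational $q\in(0,1)$, and put $p=1-q$. The dimension $n$ runs over values for which $r=pn$ and $k=qn$ are integers. Consider
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=x(t)+v(t),\qquad x(0)=0,$$
where $\|A\|\le a$ and $w,v$ are independent standard Gaussian white noises. The local Kalman estimate satisfies
$$\hat x(t)=A\hat x(t-1)+\nu(t),\qquad \tfrac12I\preceq\operatorname{Cov}\nu(t)\preceq(1+a^2)I,\tag{1}$$
where $\nu(t)$ is centered Gaussian and independent of $y^{t-1}$. Indeed, $\operatorname{Cov}\nu=S^2(S+I)^{-1}$, and the prediction covariance $S$ lies between $I$ and $(1+a^2)I$.

Let $H(t)$ be the diagonal 0–1 matrix of rank $r$ that marks the transmitted components. We call $P(t)=I-H(t)$ a *mask*. With $B=A^{d+1}$ and $b=a^{d+1}$, the CSE of [1] is
$$\hat x^{\rm c}(t+d)=A^d\hat x^{\rm r}(t),\qquad \hat x^{\rm r}(t)=H(t)\hat x(t)+P(t)B\hat x^{\rm r}(t-d-1).\tag{2}$$
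All estimates and innovations vanish for $t\le0$. The gap $g=\hat x-\hat x^{\rm r}$ obeys
$$g(t)=P(t)[Bg(t-d-1)+\eta(t)],\qquad \eta(t)=\sum_{s=0}^dA^s\nu(t-s).$$
Time thus splits into $d+1$ residue classes, called *chains*. Along each chain we write
$$z_m=P_m(Bz_{m-1}+\eta_m),\qquad z_0=0,\qquad \mathrm E\|\eta_m\|^2\le Cn.\tag{3}$$
By orthogonality,
$$\mathrm E\|x(t+d)-\hat x^{\rm c}(t+d)\|^2=\mathrm E\|A^dg(t)\|^2+\mathrm E\|x(t+d)-A^d\hat x(t)\|^2,\tag{4}$$
and the last term is at most $Cn$.

### B. Problem of Interest

A *selection rule* chooses $H(t)$ from $y^t$ and an independent random seed. It may depend arbitrarily on $A$ and $d$. Its error and information rate per component are
$$\mathcal E=\limsup_{t\to\infty}\frac{\mathrm E\|x(t)-\hat x^{\rm c}(t)\|^2}n,\qquad \mathcal R=\limsup_{t\to\infty}\frac{\mathrm I(y^t;H^t)}{nt}.$$
Data-independent rules, including those of [1], have $\mathcal R=0$. If the index sets are decoded from prefix-free headers and a shared seed, the headers need at least $n\mathcal R$ nats per packet on average.

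Three elementary facts frame the problem.

**Lemma 1.**

(a) If $b^2q<1$, independent uniform masks give $\mathcal E\le C$ for every $A$.

(b) If $b^2q\ge1$ and $A=aI$, every data-independent i.i.d. rule has $\mathcal E=\infty$.

(c) If $bq>1$ and $A=a\mathbf 1\mathbf 1^{\rm T}/n$, every rule has $\mathcal E=\infty$.

*Proof:* Appendix A.1.

Part (b) is a weak obstruction, since round-robin selection overcomes it (Example 2). For $q^{-1/2}<b\le q^{-1}$, two questions remain:

1. Can a data-independent schedule, tailored to $A$, always keep $\mathcal E$ bounded as $n$ grows?
2. If not, how large must $\mathcal R$ be?

## III. Lower Bound for Arbitrary Selection Rules

Assume from now on that $b^2q>1$. Put $\theta=(b^2q-1)/(b^2-1)\in(0,q)$ and
$$R^*=\frac12D(q\|b^{-2})=\frac12\int_0^\theta\ln\frac{b^2(q-x)}{1-x}\,dx.\tag{5}$$
The two expressions agree because both vanish at $b^2q=1$ and have derivative $\theta/2$ with respect to $\ln b^2$.

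A *random rotation plant* is $A=aV$, where $V$ is orthogonal and $U=V^{d+1}$ is Haar distributed on $SO(n)$. Such a root $V$ is obtained by dividing the rotation angles of $U$ by $d+1$. For this plant, $B=bU$.

Let $T_0=\lceil4/p\rceil$ and $\sigma_0^2=1/(2(1+a)^2)$. For a *word* $\omega=(P_1,\dots,P_T)$ of masks, define
$$\psi_0=0,\qquad\psi_i=P_iB\psi_{i-1}+(I-P_i)\xi_i,\tag{6}$$
where $\xi_1,\dots,\xi_{T_0}$ are independent $N(0,\sigma_0^2I)$ vectors and $\xi_i=0$ for $i>T_0$. This is the response of (2) to a short perturbation of the local estimate.

**Lemma 2.** For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and $T=\lfloor\delta n\rfloor$, the following holds with probability at least $1-2e^{-nT}$ over $U$. For all words of length $T$ and all $f\in\mathbb R^n$,
$$\mathrm E_\xi\|\psi_T+f\|^{-\theta n}\le e^{-nT(R^*-\varepsilon)}.\tag{7}$$

*Proof:* Appendix A.2.

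**Theorem 1.** Let $b^2q>1$ and $0<\varepsilon\le R^*$. There is $c>0$ such that, for large $n$, a random rotation plant has the following property with probability at least $1-e^{-cn^2}$. Every selection rule with $\mathcal R\le R^*-\varepsilon$ has
$$\mathcal E\ge e^{cn}.$$

*Proof:* Appendix A.3.

**Remark 1.** Taking $\mathcal R=0$ answers the first question negatively. For dimension-free error over the class $\|A\|\le a$, no data-independent schedule moves the threshold $b^2q=1$ of uniform random selection. This holds whatever its period or memory.

**Remark 2.** Theorem 1 gives an exponentially large error and does not assert an infinite one. It concerns the recursion (2). It does not cover an FC that runs a Kalman filter on the received components, or the fused estimate of several nodes.

## IV. Selection Rules Beyond the Threshold

### A. Contraction and Volume Estimates

Let $\phi(u)=\min_P\|Pu\|^2$ be the sum of the $k$ smallest $u_i^2$. Always $\phi(u)\le q\|u\|^2$, with equality when all $|u_i|$ agree. The next lemma shows that near-equality cannot persist.

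**Lemma 3.**

(a) There is $\gamma=\gamma(q)\in(0,1)$ with the following property for large $n$. Let $\|W\|\le1$, $u_0\in\mathbb R^n$ and $u_h=WP_hu_{h-1}$, with independent uniform masks. Then for at least one $h\in\{0,1,2\}$,
$$\mathrm E\phi(u_h)\le\gamma q^{h+1}\|u_0\|^2.$$

(b) Let $q\le1/2$. With probability tending to one over $U$, every $u$ admits masks with $\|P_2UP_1u\|^2\le0.97\,q^4\|u\|^2$.

*Proof:* Appendix A.4.

For a word $\omega$ of length $T$, define
$$F_i=P_TBP_{T-1}\cdots BP_i,\qquad M_\omega=F_1B,\qquad G_\omega=I+\sum_{i=1}^TF_iF_i^{\rm T}.$$

**Lemma 4.** For fixed $T$, a random rotation plant satisfies, with probability tending to one,
$$\max_\omega\ln\det G_\omega\le n\,[2TR^*+\ln(T+1)+1].$$

*Proof:* Appendix A.5.

### B. Design of the Rules

Write $\Delta=b^2q-1$ and $\Delta_q=(1-\gamma)/3$.

**Theorem 2.** Let $0<\Delta\le\Delta_q$. For large $n$, every plant with $\|A\|\le a$ has a selection rule with
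$$\mathcal E\le C,\qquad\mathcal R\le\frac{\Delta^2}{\Delta_q^2}\le\frac{4R^*}{q^2\Delta_q^2}.$$

*Proof:* Appendix A.6.

The exact constant is reached on random rotation plants by planning whole blocks from a rounded copy of the gap.

**Algorithm 1** (at the sink node, for each chain and $l=0,1,\dots$)

1. Round $z_{lT}$ to a nearest point $\check z_l\in\mathbb Z^n$.
2. In a fixed ordering, take the first word $\omega$ with $\|M_\omega\check z_l\|\le\frac12\|\check z_l\|$.
3. Use its masks for the next $T$ steps of the chain.

**Theorem 3.** Let $b^2q>1$. Suppose that $\Delta\le\Delta_q$, or that $q\le1/2$ and $bq\le1$. For every $\varepsilon>0$ there are $T$ and $C$ such that, with probability tending to one, Algorithm 1 is well defined for a random rotation plant and achieves
$$\mathcal E\le C,\qquad\mathcal R\le R^*+\varepsilon.$$

*Proof:* Appendix A.7.

**Remark 3.** The proof bounds the entropy of the index sequence, so $R^*$ is also an achievable header rate. Both rules require the sink to know $d$ and to simulate (2), which [1] does not require. We make no claim about their computational cost, and our proof gives no numerical value for $\Delta_q$.

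## V. Numerical Examples

**Example 1.** Let $r=n/2$ and $a=1.05$. By Lemma 1, uniform selection serves every plant for $d\le6$, and some plant defeats every rule for $d\ge14$. For $7\le d\le13$, Theorems 1 and 3 give the critical rate of random rotation plants as $n\to\infty$. Evaluating (5) yields:

| $d$ | 7 | 9 | 11 | 13 |
|---|---|---|---|---|
| $R^*$ (bits per state component and packet) | 0.0025 | 0.023 | 0.056 | 0.099 |

Naming an arbitrary index set costs about one bit per state component. On these plants, a tenth of that raises the tolerated delay from 6 to 13.

**Example 2.** Let $r=n/2$ and $A=aI$, and send the two halves of the estimate alternately along each chain. Then $P_{m+1}BP_m=0$, so $\mathcal E\le C$ and $\mathcal R=0$ for every delay. This plant has the same singular values and eigenvalue moduli as a random rotation plant. Those quantities alone therefore cannot determine the required rate.

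## VI. Conclusions

For a single high-dimensional CSE over the class $\|A\|\le a$, uniform random selection already has the best worst-case threshold for dimension-free error among data-independent schedules. Passing it requires index sets that carry a number of bits linear in $n$, and no rule can more than double the worst-case threshold on $d+1$. On random rotation plants, the rate is exactly $\frac12D(q\|b^{-2})$ in the range of Theorem 3. Whether this constant suffices for every plant remains open.

## Appendix

Besides standard probability inequalities, we use the following facts.

- **(F1)** If the density of $Y$ is a nonincreasing function of the norm, then $\|MY+f\|$ stochastically dominates $\|MY\|$ for every matrix $M$ and vector $f$. This follows from Anderson's inequality [13].
- **(F2)** If $X',Y'$ are independent with the marginals of $X,Y$, then $\mathrm EF(X,Y)\le\mathrm I(X;Y)+\ln\mathrm Ee^{F(X',Y')}$ (Donsker–Varadhan).
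- **(F3)** In expected normalized traces, a Haar orthogonal matrix converges to a Haar unitary that is $*$-free from any bounded, jointly convergent family of deterministic real diagonal matrices [14]. This also holds on $SO(n)$, whose moments of degree below $n$ agree with those of $O(n)$.
- **(F4)** A 1-Lipschitz function on $(SO(n),\|\cdot\|_F)$, or on the unit sphere of $\mathbb R^n$, deviates from its mean by more than $s$ with probability at most $2e^{-cns^2}$ [15].

### A.1: Proof of Lemma 1

(a) By (3), $\mathrm E\|z_m\|^2\le qb^2\mathrm E\|z_{m-1}\|^2+Cn$. Now use (4).

(b) Some component is omitted with probability at least $q$. Its variance satisfies $s_m\ge q(b^2s_{m-1}+\frac12)$, so it diverges.

(c) Put $\mu_m=\mathbf 1^{\rm T}z_m/n$. Whatever the masks,
$$\mu_m\ge bq\,\mu_{m-1}-\|\eta_m\|/\sqrt n.$$
Let $K$ bound $\mathrm E\|\eta_m\|/\sqrt n$. With positive probability, all entries of $\eta_1$ exceed $2K/(q(bq-1))$. Conditionally on this event, induction gives $\mathrm E\mu_m\ge K(1+(bq)^{m-1})/(bq-1)$. Since $\|A^dz_m\|\ge\sqrt n\,|\mu_m|$, the error diverges. ∎

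### A.2: Proof of Lemma 2

By (F1) it suffices to treat $f=0$. We work on $O(n)$, since conditioning on $SO(n)$ at most doubles the failure probability. Let $J=\lceil4/\varepsilon\rceil$, $m=JT$ and $\ell=k-2m$. Take $\delta$ so small that $J\delta\le p/2$ and $q-2J\delta>\theta$.

Fix a word and put $Z(U)=\mathrm E_\xi\|\psi_T\|^{-\theta n}$. To bound $\mathrm EZ^J$, run $J$ copies of (6), one after another, with the same $U$ and independent noises. Reveal $U$ only on the vectors to which it is applied.

*One step.* Before step $i$ of a copy, let $\mathcal K$ be the span of all vectors whose images have been revealed. Given the history, $U$ is uniform among the orthogonal matrices with the known restriction to $\mathcal K$. Put
$$\mathcal K'=\mathcal K+\mathbb R\psi_{i-1},\qquad \rho_{i-1}=\operatorname{dist}(\psi_{i-1},\mathcal K),\qquad \rho_i=\operatorname{dist}(\psi_i,\mathcal K').$$
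Then $U\psi_{i-1}$ is a known vector plus $\rho_{i-1}\zeta$. Here $\zeta$ is uniform on the unit sphere of $(U\mathcal K)^\perp$, a space of dimension $N\in[n-m,n]$.

Since $\dim\mathcal K'\le m$, we can choose from the history subspaces
$$\mathcal S\subset\operatorname{ran}P_i\cap\mathcal K'^\perp\cap(U\mathcal K)^\perp,\qquad \mathcal S'\subset\ker P_i\cap\mathcal K'^\perp$$
of dimensions $\ell$ and $r-m$. They are orthogonal to each other and to $\mathcal K'$. Hence, for a known vector $f'$,
$$\rho_i^2\ge\|f'+b\rho_{i-1}\Pi_{\mathcal S}\zeta\|^2+\|\Pi_{\mathcal S'}\xi_i\|^2.$$

The density of $\Pi_{\mathcal S}\zeta$ is proportional to $(1-\|y\|^2)_+^{(N-\ell-2)/2}$, so (F1) removes $f'$. Its squared norm is $\mathrm{Beta}(\frac\ell2,\frac{N-\ell}2)$, which stochastically dominates $\beta_i\sim\mathrm{Beta}(\frac\ell2,\frac{n-\ell}2)$. Thus, given the history, $\rho_i^2$ dominates
$$b^2\beta_i\rho_{i-1}^2+\sigma_0^2\chi_i.$$
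Here $\chi_i$ is an independent chi-square variable with $r-m$ degrees of freedom for $i\le T_0$, and is zero afterwards.

*One copy.* This recursion is monotone in $\rho_{i-1}$, and $\beta_i\le1\le b$. Given all earlier copies, $\|\psi_T\|^2\ge\rho_T^2$ therefore dominates
$$\sigma_0^2\chi\;b^{2(T-T_0)}\prod_{i=1}^T\beta_i.$$
The factors are independent, and $\chi$ is chi-square with $T_0(r-m)\ge2n$ degrees of freedom. For large $n$ we have $\mathrm E(\sigma_0^2\chi)^{-\theta n/2}\le1$. Also
$$\mathrm E\beta_i^{-\theta n/2}=\frac{\Gamma(\frac{\ell-\theta n}2)\,\Gamma(\frac n2)}{\Gamma(\frac\ell2)\,\Gamma(\frac{n-\theta n}2)},$$
so Stirling's formula gives
$$\frac1n\ln\mathrm E(b^2\beta_i)^{-\theta n/2}\to-\frac12\int_0^\theta\ln\frac{b^2(q-2J\delta-x)}{1-x}\,dx.$$
By (5), the limit is below $-R^*+\varepsilon/4$ for small $\delta$. The remaining factor $b^{\theta nT_0}$ is $e^{o(nT)}$. So the conditional mean of $\|\psi_T\|^{-\theta n}$ is at most $e^{-nT(R^*-\varepsilon/2)}$.

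*All words.* Multiplying over the copies gives $\mathrm EZ^J\le e^{-JnT(R^*-\varepsilon/2)}$. By Markov's inequality, (7) fails for the fixed word with probability at most $e^{-JnT\varepsilon/2}\le e^{-2nT}$. There are at most $2^{nT}$ words, and a union bound finishes the proof. ∎

### A.3: Proof of Theorem 1

Fix $U$ satisfying Lemma 2 with $\varepsilon/3$ in place of $\varepsilon$. Let $L$ be a multiple of $d+1$ and put $N=LT$. Split $\{1,\dots,N\}$ into $L$ blocks, each made of $T$ consecutive steps of one chain. Order the blocks by starting time, and let $t_l$ be the last time of block $l$.

The chains share the same innovations, so we first extract independent randomness for each block. The map $\hat x^N\mapsto\nu^N$ in (1) has norm at most $1+a$. Hence $\operatorname{Cov}\hat x^N\succeq\sigma_0^2I$. Sampling conditionally on $\hat x^N$ with fresh randomness, we can write
$$\hat x^N=x^\circ+\xi,$$
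with $x^\circ$ and $\xi$ independent. The vectors $\xi(t)$ are i.i.d. $N(0,\sigma_0^2I)$ at the first $T_0$ steps of each block, and zero elsewhere.

Let $\xi^{(l)}$ be the part of $\xi$ in block $l$, and put $Y_l=(H^N,x^\circ,\xi^{(1)},\dots,\xi^{(l-1)})$. Independence, the chain rule and data processing give
$$\sum_{l=1}^L\mathrm I(\xi^{(l)};Y_l)=\mathrm I(\xi;H^N\mid x^\circ)\le\mathrm I(y^N;H^N).\tag{8}$$

By linearity of (2), $-g(t_l)=\psi_T+f$, where $\psi_T$ is driven by $\xi^{(l)}$. Both its word and $f$ are functions of $Y_l$. Apply (F2) to $F=-\theta n\ln\|\psi_T+f\|$, whose negative part is integrable. By (7),
$$\theta n\,\mathrm E\ln\|g(t_l)\|\ge nT(R^*-\varepsilon/3)-\mathrm I(\xi^{(l)};Y_l).$$
For large $L$, the right side of (8) is at most $nLT(R^*-2\varepsilon/3)$. Averaging over the blocks gives
$$\frac1L\sum_{l=1}^L\mathrm E\ln\|g(t_l)\|\ge\frac{\varepsilon T}{3\theta}.$$
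By Jensen's inequality, $\limsup_t\mathrm E\|g(t)\|^2\ge e^{2\varepsilon T/3}$. The theorem follows from (4), $\|A^dg\|\ge\|g\|$ and $T=\lfloor\delta n\rfloor$. ∎

### A.4: Proof of Lemma 3

Let $\Xi$ be diagonal with independent Bernoulli$(q)$ entries. Adding or deleting uniformly chosen ones turns it into a uniform mask $P$. By symmetry, each entry changes with probability $O(n^{-1/2})$, so
$$\mathrm E\|(P-\Xi)u\|^2=O(n^{-1/2})\|u\|^2.\tag{9}$$
The same coupling works within any set of at least $n-\sqrt n$ indices. Note also that $\sqrt\phi$ is 1-Lipschitz.

**(a)** Let $S$ index the $k$ smallest $u_i^2$, and let $\tau$ separate these values from the others. Then
$$q\|u\|^2-\phi(u)=\sum_i(q-1_S(i))(u_i^2-\tau)\ge\frac{pq}2\sum_i\Big|u_i^2-\frac{\|u\|^2}n\Big|.\tag{10}$$

Call a sequence of pairs $(W,u)$ with $n\to\infty$ *stalled* if
$$\|u\|^2/n\to1,\qquad\phi(u)/n\to q,\qquad\mathrm E\phi(WPu)/n\to q^2.$$
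Let $\Lambda$ have entries $\operatorname{sgn}W_{ji}$ where $|W_{ji}|>0.9$, and zeros elsewhere. Each row and column has at most one nonzero entry, so $\|\Lambda\|\le1$. We claim that a stalled sequence satisfies
$$\|W-\Lambda\|_F^2=o(n),\qquad\|(W+\Lambda)u\|^2=o(n),\qquad\|Wu\|^2=n+o(n).\tag{11}$$
This is a rigidity statement in the spirit of [16], and we prove it by comparing cumulants.

By (10), $\|u-s\|^2=o(n)$ for a sign vector $s$. Put $X=W\Xi s$. By (9), $\mathrm E\phi(X)/n\to q^2$. In the chain
$$\phi(X)\le q\|X\|^2\le q\|\Xi s\|^2,$$
both gaps therefore have mean $o(n)$. So $\|X\|^2/n\to q$ in $L^1$, and (10) gives $\sum_j\mathrm E|X_j^2-q|=o(n)$. Moreover, $\|\mathrm EX\|^2\le q^2n$ and $\operatorname{Var}X_j\le pq$. Consequently, uniformly outside a set of $o(n)$ indices,
$$\mathrm E|X_j^2-q|\to0,\qquad\operatorname{Var}X_j\to pq,\qquad m_j^2\to q^2,$$
where $m_j=\mathrm EX_j=q(Ws)_j$.

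For these indices, Hoeffding's inequality bounds every moment of $X_j$. Its cumulants thus approach those of a variable on $\{\pm\sqrt q\}$ with mean $m_j$. With $\alpha_i=W_{ji}s_i$, the third and fourth cumulants divided by $pq$ give
$$(1-2q)\sum_i\alpha_i^3=-2m_j+o(1),\qquad(1-6pq)\sum_i\alpha_i^4=6q^2-2q+o(1).$$

Since $\sum_i\alpha_i^2\le1$, the first relation forces $q\le1/4$. The number $6q^2-2q=(1-6pq)+(4q-1)$ is then negative, so the second forces $q=1/4$ and $\sum_i\alpha_i^4\to1$. Hence row $j$ of $W-\Lambda$ tends to zero. The first relation now reads $(Ws)_j=-(\Lambda s)_j+o(1)$, with $|(\Lambda s)_j|=1$. As $\|Ws\|^2\le n$, the exceptional indices contribute $o(n)$. This proves (11).

Suppose now that (a) is false. Then along some sequence $\|u_0\|^2=n$ and $\mathrm E\phi(u_h)/n\to q^{h+1}$ for $h=0,1,2$. So $(W,u_0)$ is stalled, its vector $X$ satisfies $\mathrm E\|X-u_1\|^2=o(n)$, and $\|u_1\|^2/n\to q$ in $L^1$. The nonnegative quantities
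$$q\|u_1\|^2-\phi(u_1),\qquad q^2\|u_1\|^2-\mathrm E[\phi(u_2)\mid u_1]$$
have mean $o(n)$. Thus $(W,u_1/\sqrt q)$ is stalled on events of probability tending to one. Since $\|u_1\|^2\le n$, (11) yields
$$\mathrm E\|(W+\Lambda)X\|^2=o(n),\qquad\mathrm E\|WX\|^2=qn+o(n).$$

Put $Y=X-\mathrm EX$. Then $\mathrm E\|(W+\Lambda)Y\|^2=o(n)$. Since $\operatorname{Cov}Y\preceq I$, also $\mathrm E\|(W-\Lambda)Y\|^2\le\|W-\Lambda\|_F^2=o(n)$. Hence $\mathrm E\|WY\|^2=o(n)$ and $\mathrm E\|WX\|^2\le q^2n+o(n)$, a contradiction.

**(b)** With probability tending to one,
$$\max_{i,j}|U_{ji}|\le\frac{\ln n}{\sqrt n},\qquad\max_{i\ne i'}\,n\sum_jU_{ji}^2U_{ji'}^2\le1+o(1).\tag{12}$$
Both bounds follow from (F4) and a union bound. For the second, condition on a column $i$ obeying the first. Column $i'$ is uniform on the orthogonal unit sphere, where $x\mapsto(n\sum_jU_{ji}^2x_j^2)^{1/2}$ is $(\ln n)$-Lipschitz and has second moment at most $n/(n-1)$.

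Assume (12). All estimates below are uniform in $u$. Normalize $\|u\|^2=n$. At most $\sqrt n$ entries exceed $n^{1/4}$ in modulus. We use only masks $P_1$ that vanish on these entries, so we may set them to zero. Then $\|u\|^2=\tau n$ with $\tau\le1$, and we may assume $\tau>0.97q^4$.

Put $X=U\Xi u$ and $\sigma^2=pq\tau$. The means $m_j$ and variances $\sigma_j^2=pq\sum_iU_{ji}^2u_i^2$ satisfy
$$\frac1n\sum_jm_j^2=q^2\tau,\qquad\frac1n\sum_j\sigma_j^2=\sigma^2,\qquad\frac1n\sum_j\sigma_j^4\le\sigma^4+o(1).$$
The last bound uses (12) and $\sum_iu_i^4\le n^{3/2}$. So $\sigma_j=\sigma+o(1)$ outside $o(n)$ indices. The summands of $X_j$ are bounded by $n^{-1/4}\ln n$. By the Berry–Esseen theorem, these $X_j$ are within $o(1)$ of $N(m_j,\sigma^2)$ in Kolmogorov distance.

Let $\Psi(t)=\Pr\{|N(0,1)|\le t\}$, and let $\hat F(t)$ be the fraction of indices with $|X_j|\le\sigma t$. Symmetrizing the Gaussian density gives
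$$\Pr\{|N(m,\sigma^2)|\le\sigma t\}\ge e^{-m^2/(2\sigma^2)}\Psi(t).$$
By Jensen's inequality, $\mathrm E\hat F(t)\ge\kappa\Psi(t)-o(1)$, where $\kappa=e^{-q/(2p)}$.

Next let $f$ have bounded first and second derivatives. Resampling $\Xi_{ii}$ changes $\frac1n\sum_jf(X_j)$ by at most
$$\frac1n\big(|u_i|\,|(U^{\rm T}f'(X))_i|+\|f''\|_\infty u_i^2\big).$$
The squares sum to $O(n^{-1/2})$, so the variance tends to zero by the Efron–Stein inequality. Smoothing indicators, we get $\hat F(t)\ge\kappa\Psi(t)-o(1)$ in probability for each $t$.

Since $q/\kappa\le\sqrt e/2<0.825$, it follows that, in probability,
$$\frac{\phi(X)}n=\sigma^2\int_0^\infty\big(q-\hat F(\sqrt x)\big)_+dx\le pq\,\kappa\,Q(q/\kappa)+o(1),$$
where $Q(\alpha)=\int_0^\alpha\Psi^{-1}(s)^2ds$. Convexity of $\Psi^{-1}$ makes $Q(\alpha)/\alpha^3$ increasing. We have $Q(\Psi(t))=\Psi(t)-\sqrt{2/\pi}\,te^{-t^2/2}$. At $t=1.36$, this gives $\Psi>0.826$ and $Q<0.396$, so the ratio is below $0.71$. Therefore
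$$pq\,\kappa\,Q(q/\kappa)\le0.71\,pe^{q/p}q^4\le0.71\,\tfrac e2\,q^4<0.966\,q^4.$$
By (9), some mask $P_1$ has $\phi(UP_1u)\le0.97q^4n$ for large $n$. ∎

### A.5: Proof of Lemma 4

We first find one good word. Let $X_0=0$ and $X_i=P_i(BX_{i-1}B^{\rm T}+I)P_i$, so that $G_\omega=I+X_T$. Let $e_j$ denote the sum of the principal minors of order $j$. Note that $BXB^{\rm T}+I\preceq b^2U(X+I)U^{\rm T}$. For independent uniform masks and fixed $U$, it follows that
$$\mathrm E[e_j(X_i)\mid X_{i-1}]\le\mu\,e_j(X_{i-1}+I),\qquad\mu=\max_{j\le k}\prod_{s=0}^{j-1}\frac{b^2(k-s)}{n-s}.$$
By (5), $\mu=e^{2nR^*+o(n)}$. Summing against $\tau^{n-j}$, for $\tau>0$, gives
$$\mathrm E[\det(\tau I+X_i)\mid X_{i-1}]\le\mu\det((\tau+1)I+X_{i-1}).$$
Hence, for every $U$, some word has $\det G_\omega\le\mu^T(T+1)^n$.

It remains to show that all words have nearly the same determinant. With $Q_i=U^{T-i}P_iU^{i-T}$,
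$$G_\omega=I+\sum_ib^{2(T-i)}(Q_T\cdots Q_i)(Q_T\cdots Q_i)^{\rm T}.$$
Any sequence of words has a subsequence along which the masks converge jointly. By (F3), $U$ then converges to a Haar unitary free from them. Its nonzero powers are centered, so conjugates of the masks by distinct powers are free. Thus $Q_1,\dots,Q_T$ converge to free projections of trace $q$, whichever words were chosen.

The spectrum of $G_\omega$ lies in a fixed compact subset of $[1,\infty)$. Approximating the logarithm by polynomials, we see that $\frac1n\mathrm E_U\ln\det G_\omega$ converges to one limit, uniformly in $\omega$.

Finally, $U\mapsto\frac1n\ln\det G_\omega$ is $O(n^{-1/2})$-Lipschitz. By (F4), a deviation of $1/4$ from its mean has probability at most $2e^{-cn^2}$. A union bound over at most $2^{nT}$ words completes the proof. ∎

### A.6: Proof of Theorem 2

Put $\delta=\Delta/\Delta_q\le1$. Given $u$, a *tilted* mask is uniform among the masks having exactly $\lfloor(1-\delta)qr\rfloor$ ones on the $r$ largest entries of $|u|$. Up to rounding, a diagonal entry equals one with probability $(1-\delta)q$ there, and $(1-\delta)q+\delta$ elsewhere. Rounding down only helps, so
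$$\mathrm E\|Pu\|^2\le(1-\delta)q\|u\|^2+\delta\phi(u).$$
By Stirling's formula and $D(\alpha\|q)\le(\alpha-q)^2/(pq)$, the relative entropy of this law from the uniform law is
$$n\,[\,pD(q-\delta q\|q)+qD(q+\delta p\|q)\,]+O(\ln n)\le n\delta^2+O(\ln n).\tag{13}$$

Run each chain in cycles of three steps. From the current state $z$, put $W=B/b$ and $u_0=Wz$, and choose $h$ by Lemma 3(a). Draw $P_{h+1}$ tilted with respect to $u_h$, and draw the other two masks uniformly. Given $z$,
$$\mathrm E\|P_3BP_2BP_1Bz\|^2\le b^6q^3[1-\delta(1-\gamma)]\|z\|^2=(1+\Delta)^3(1-3\Delta)\|z\|^2.\tag{14}$$
The factor is below one. The three new noise vectors are centered and independent of $z$ and these masks, so they add at most $Cn$. With (4), this gives $\mathcal E\le C$.

The information $\mathrm I(y^t;H^t)$ is at most the expected relative entropy of the law of $H^t$ given $y^t$ from the i.i.d. uniform law. The chain rule and (13) give $\mathcal R\le\delta^2/3+o(1)\le\delta^2$. Finally, Pinsker's inequality gives $R^*\ge(q-b^{-2})^2\ge q^2\Delta^2/4$. ∎

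### A.7: Proof of Theorem 3

By (14) or Lemma 3(b), every vector can be contracted by a fixed factor in three or two steps. So Algorithm 1 is well defined when $T$ is a large enough multiple of six.

Put $e_l=z_{lT}-\check z_l$, so that $\|e_l\|\le\sqrt n/2$. For the word $\omega$ chosen from $\check z_l$,
$$z_{(l+1)T}=M_\omega\check z_l+F_1Be_l+\sum_{i=1}^TF_i\eta_{lT+i}.\tag{15}$$
The first term has norm at most $\frac12\|z_{lT}\|+\sqrt n/4$. The others have root mean square $O(\sqrt n)$ for fixed $T$. Minkowski's inequality gives $\sup_l\mathrm E\|z_{lT}\|^2=O(n)$. By (3) the same holds within blocks, so $\mathcal E\le C$.

Let $u$ be independent and uniform on $[-\frac12,\frac12]^n$. The discrete entropy $\operatorname{Ent}(\check z_{l+1}\mid\check z_l)$ equals the differential entropy of $\check z_{l+1}+u$ given $\check z_l$. By (15),
$$\check z_{l+1}+u-M_\omega\check z_l=[I,F_1,\dots,F_T]\,\lambda,$$
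where
$$\lambda=\operatorname{col}\{u-e_{l+1},\ \eta_{lT+1}+Be_l,\ \eta_{lT+2},\dots,\eta_{lT+T}\}.$$
Here $\mathrm E\|\lambda\|^2\le C_0nT$, with $C_0$ independent of $T$. The matrix $G_\omega^{-1/2}[I,F_1,\dots,F_T]$ has norm one, and $\omega$ is a function of $\check z_l$. A change of variables and the Gaussian maximum-entropy bound give
$$\operatorname{Ent}(\check z_{l+1}\mid\check z_l)\le\frac12\max_\omega\ln\det G_\omega+\frac n2\ln(2\pi eC_0T).$$

The masks up to time $t$ are functions of $t/T+O(1)$ such lattice points, counted over all chains. By Lemma 4,
$$\mathcal R\le\limsup_{t\to\infty}\frac{\operatorname{Ent}(H^t)}{nt}\le R^*+\frac{\ln(T+1)+1+\ln(2\pi eC_0T)}{2T}.$$
This is below $R^*+\varepsilon$ for a sufficiently large fixed $T$. ∎

## References

[1] B. Chen, D. W. C. Ho, G. Hu and L. Yu, "Delay-dependent distributed Kalman fusion estimation with dimensionality reduction in cyber-physical systems," arXiv:1802.03122.

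[2] G. C. Walsh, H. Ye and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, 2002.

[3] D. J. Antunes, W. P. M. H. Heemels, J. P. Hespanha and C. J. Silvestre, "Scheduling measurements and controls over networks, Part I: Rollout strategies for protocol design," *Proc. Amer. Control Conf.*, 2012.

[4] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[5] C. P. Dettmann, R. M. Jungers and P. Mason, "Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems," arXiv:2002.10369.

[6] C. P. Dettmann and C. Zhang, "Stabilizability and lower spectral radius for linear switched systems with singular matrices," arXiv:2509.17799.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

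[8] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[9] V. Kargin, "Lyapunov exponents of free operators," arXiv:0712.1378.

[10] P. J. Forrester, "Asymptotics of finite system Lyapunov exponents for some random matrix ensembles," arXiv:1501.05702.

[11] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[12] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[13] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[14] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, vol. 264, 2006.

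[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[16] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.
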